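# Tall Linear Programs with $O(1)$-Sparse Rows in $\tilde O((d^{1/2}\mathrm{nnz}(A)+d^{2+o(1)})B^2)$ Bit Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that solves a feasible box constrained linear program with $n$ variables, $d$ equations and $B$-bit data, to additive error $2^{-B}$, in $\tilde O((d^{1/2}\mathrm{nnz}(A)+d^{1+o(1)}\mathrm{nnz}_d(A))B^2)$ bit operations. Here $\mathrm{nnz}_d(A)$ counts the nonzeros in the $d$ densest rows of the $n\times d$ constraint matrix, and both $n$ and $B\ge\log_2 n$ are at most polynomial in $d$. For rows with $O(1)$ nonzeros, this lowers the $d^{2.5}$ term of Lee and Sidford to $d^{2+o(1)}$. The algorithm uses neither inverse maintenance nor fast matrix multiplication.

## 1 Introduction

Let $A\in\mathbb R^{n\times d}$, $n\ge d$, have nonzero rows $a_1,\dots,a_n$, and let opt be the value of

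$$\min\ c^\top x\qquad\text{subject to}\qquad A^\top x=b,\quad l\le x\le u. \tag{primal}$$

The data are fixed point numbers with $B$ bits on each side of the point, and we count bit operations. All results assume $B\ge\log_2 n$ and $n,B\le d^{O(1)}$. The notation $\tilde O$ hides powers of $\log n$.

Lee and Sidford [LS15] solve this program with $\tilde O(d^{1/2}\mathrm{nnz}(A)+d^{2.5})$ arithmetic operations per bit of accuracy. Our starting point, [BC], converts their bound to $\tilde O((d^{1/2}\mathrm{nnz}(A)+d^{2.5})B^3)$ bit operations. It also identifies the obstacle to lowering $d^{2.5}$: each step multiplies a dense $d\times d$ inverse by a new vector. We remove this obstacle when the rows are sparse. Write $\mathrm{nnz}_d(A)$ for the largest number of nonzeros in any $d$ rows.

**Theorem 1.** *If (primal) is feasible, then with high probability we can compute $x\in[l,u]$ with $\|A^\top x-b\|_2\le2^{-B}$ and $c^\top x\le\mathrm{opt}+2^{-B}$ in bit complexity*

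$$\tilde O\big((d^{1/2}\mathrm{nnz}(A)+d^{1+o(1)}\mathrm{nnz}_d(A))\,B^2\big).$$

No rank condition, condition number bound or interior point is needed. The cost is always at most $d^{1+o(1)}\mathrm{nnz}(A)B^2$.

For $O(1)$-sparse rows and any $n\le d^{3/2}$, the cost is $d^{2+o(1)}B^2$. The best earlier bounds we know in this range, even for arithmetic operations, are $d^{2.5}$ [LS15, BLL+21] and $n^{\omega+o(1)}$ [CLS21, JKZ26], where $\omega\le9/4$ [Ope26]. For $n=d$, the exponent matches Kelner's bound for a single sparse linear system [Kel26].

The proof has two independent parts. The main one shows that about $d^{1/2}$ solves per bit of accuracy suffice even if the matrix changes only polylogarithmically many times per bit. It applies to general convex losses.

**Theorem 2.** *Let $F(y)=g^\top y+\sum_if_i(a_i^\top y)$, where $A$ and $g$ have $B$ bits. Assume that:*

- *each $f_i$ is convex, nonnegative and $2^B$-Lipschitz, with $f_i(0)\le2^B$;*
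- *each $f_i$ can be evaluated to $p\ge B$ bits in $\tilde O(p)$ bit operations;*
- *$F(y)\ge2^{-B}\|y\|_1-2^B$ for all $y$.*

*Then with high probability we can find $y$ with $F(y)\le\min F+2^{-B}$ using $\tilde O(d^{1/2}B)$ linear system solves and $\tilde O((d^{1/2}\mathrm{nnz}(A)+d^2)B^2)$ further bit operations. The solves are to $\tilde O(B)$ bits and involve only $\tilde O(B)$ distinct matrices $X^\top X$. Each $X$ consists of $\tilde O(d)$ rescaled rows of $A$ and a multiple of the identity.*

The second part makes repeated solves with one sparse matrix cheaper than applying its dense inverse.

**Theorem 3.** *Let $X$ have $d$ columns and $N\le d^{O(1)}$ nonzero entries of $B$ bits, with $G=X^\top X\succeq2^{-B}I$. There is a randomized preprocessing of $d^{1+o(1)}NB$ bit operations that succeeds with high probability. If it succeeds, then for every $v$ with $B$ bits we can compute $G^{-1}v$ to error $2^{-B}$ in $d^{1/2+o(1)}NB$ bit operations.*

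**Why the bound does not follow from inverse maintenance.** Theorem 3 cannot simply be plugged into [LS15]. There, $j$ steps may change about $j^2$ sampled rows, so the low rank correction becomes a dense $d\times d$ matrix within one halving of the gap.

Jiang, Kyng and Zöcklein [JKZ26] showed that one inverse per halving suffices, because consecutive central points are at scaled $\ell_1$ distance $O(n)$. Theirs is the closest work to Theorem 2, and we use the same $\ell_1$ viewpoint. Their recentering takes $\tilde O(n^2)$ time on an explicit $n\times n$ matrix. Replacing $n$ by $d$ requires two new arguments.

First, Lewis weights cannot be tracked along a long step in the way they are tracked along short ones. We instead average $O(\log n)$ approximate centers, each of which takes care of a constant fraction of the remaining rows. This gives a metric that dominates every row and in which the optimum is at $\ell_1$ distance $\tilde O(d)$.

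Second, a row of negligible weight can suddenly become badly violated. We limit the movement of each row in terms of its own past movements. A determinant argument shows that this shortens only $\tilde O(d^{1/2})$ steps, however many rows there are.

**Ideas taken from earlier work.** Section 4 builds on the proximal method of multipliers [Roc76]. It also uses weight doubling [Cla95], the determinant potential of online learning [APS11], and the idea of learning directions of high curvature only when a step fails [KOS25]. The sampling in Section 5 follows [CLM+15].

The solver uses Dixon's lifting [Dix82] and Kelner's device of perturbing a matrix to be the identity modulo a power of two [Kel26]. It is an integer counterpart of the block projections of [EGG+06]. The lattice reduction adapts the recursion of [NS16], the style of analysis of [HPS11], and the truncation of [KEF21].

**Difficulties that remain.** The term $d^{1/2}\mathrm{nnz}(A)$ is unchanged. The other term beats $d^{2.5}$ only when $\mathrm{nnz}_d(A)\le d^{3/2-\Omega(1)}$. As in [BC], the output is only approximately feasible. We have not optimized the subpolynomial factors, which are large.

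**Organization.** Section 2 lists conventions and imported results. Section 3 proves Theorem 3. Section 4 minimizes a sum of losses against a fixed matrix, and Section 5 uses it to halve the optimality gap. Section 6 proves Theorems 2 and 1.

## 2 Prelims

Products of vectors are coordinatewise, $\|v\|_M^2=v^\top Mv$, and unmarked norms are Euclidean. We take $d$ sufficiently large. High probability means $1-d^{-C}$ for any prescribed constant $C$.

### 2.1 Arithmetic and imported results

We use the fixed point model of [GPV23, BC] with random access memory. An operation on $p$-bit numbers costs $\tilde O(p)$.

Two facts about lattices come from [Ban93] and [Sch91], respectively.

**Imported result 2.1.** *If every nonzero vector in the dual of a full rank lattice in $\mathbb R^m$ has length at least $\delta$, then the lattice has covering radius at most $m/(2\delta)$.*

**Imported result 2.2.** *A positive definite integer binary quadratic form with $p$-bit coefficients can be Gauss reduced, and the transformation found, in $\tilde O(p)$ bit operations.*

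Small dense subproblems are solved by Prox-SVRG [XZ14].

**Imported result 2.3.** *Let $\Theta(\zeta)$ be the sum of an affine function, $2\|\zeta\|^2$, and convex functions $\Theta_i$ with $L_i$-Lipschitz gradients. Let $L=\sum_iL_i\ge1$. One stage of Prox-SVRG computes a full gradient and takes $O(L)$ proximal steps of size $1/(10L)$, each using one $\Theta_i$ drawn with probability $L_i/L$. It multiplies the expected value of $\Theta-\min\Theta$ by at most a constant smaller than one.*

We also use Chernoff bounds and the Johnson–Lindenstrauss lemma with random signs [Ach03].

### 2.2 Notation

| Symbol | Meaning |
|---|---|
| $\mathbb T$, $\Vert\cdot\Vert_{\mathbb T}$ | $\mathbb R/\mathbb Z$, and $\ell_\infty$ distance to the nearest integer vector |
| $f[u;s]$ | $\frac12(f(u-s)+f(u+s))$ |
| $y^*$, $F^*$ | a fixed minimizer of $F$, and its value |

For convex $f$, the function $f[u;s]$ is jointly convex and nondecreasing in $s\ge0$. Other symbols are local to their sections.

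## 3 Static Solver via Lifting and Lattice Reduction

An integer solution of an integer system is cheap to compute from its low order digits. We will change the right hand side slightly so that a scaled solution becomes integral.

### 3.1 Perturbing the matrix

After scaling by $2^{O(B)}$, we may assume that $G\succeq I$ and that $G$ and $v$ are integral. Let $P=2^{\Theta(B)}$ be a large power of two with $P\ge\max(\|G\|,d^{10})$. Put

$$M=I+P(T+\Xi)+P^4G,$$

where $T$ is Hankel, $\Xi$ is diagonal, and their free entries are independent and uniform in $\{0,\dots,P-1\}$.

Then $M$ is symmetric, $I\preceq M\preceq P^6I$, and $\|P^{-4}M-G\|\le1/P$. Hence $\|P^4M^{-1}v-G^{-1}v\|\le2\|v\|/P$, and it suffices to solve systems in $M$.

Multiplying an $O(B)$-bit vector by $M$ costs $\tilde O(NB)$, since $T$ acts by a convolution. Because $M\equiv I\pmod P$, each base $P$ digit of a $2$-adic solution can be read off the current residual. Updating that residual takes one such product. So for $p\ge B$ and an integer vector $r$ of $O(p)$ bits,

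$$M^{-1}r\bmod2^p\quad\text{costs }\tilde O(Np)\text{ bit operations.}\tag{1}$$

The possible fractional parts of solutions form the group $\Gamma=M^{-1}\mathbb Z^d/\mathbb Z^d\subset\mathbb T^d$. Its order is $\det M\le D:=P^{6d}$.

**Lemma 3.1.** *With high probability, $\Gamma$ is generated by $r_0=\lceil4\sqrt d\rceil$ elements.*

*Proof.* We must bound the nullity of $M$ modulo every prime $p$. For $p=2$ it is zero.

Let $p\le P/d$ be odd, and let $\chi\in\mathbb F_p^d$ be nonzero. By considering its last nonzero coordinate, we see that each coordinate of $T\chi$ involves a random entry absent from the earlier ones. Thus $\Pr[M\chi=0]\le(1/p+1/P)^d$. The kernel has expected size below $4$, so the nullity reaches $r_0$ with probability at most $4p^{-r_0}$.

Now let $p>P/d$. Fix $T$ and reveal the leading principal submatrices in order. The nullity grows by at most one at a time, and only when the rank stays the same. This happens for at most one residue of the new diagonal entry. The nullity therefore reaches $r_0$ with probability at most $\binom d{r_0}(2d/P)^{r_0}\le P^{-r_0/2}$. Only primes $p\le D^{1/r_0}\le P^{3r_0/8}$ can have such a nullity, so a union bound finishes the proof. ∎

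### 3.2 Folding the fractional parts

Call a subgroup of $\mathbb T^h$ *$\ell$-separated* if its nonzero elements have $\|\chi\|_{\mathbb T}\ge2^{-\ell}$. A sparse random matrix lowers the dimension of such a group and keeps it separated.

**Lemma 3.2.** *Let $100r_0\le h'\le h\le d$ and $\ell\ge\log_2d$. Let $\Gamma'\subset\mathbb T^h$ be $\ell$-separated, of order at most $D$, and generated by $r_0$ elements. Put $\nu=C\log d$, $g=\lceil\nu h/h'\rceil$ and $\log_2Q=\lceil\ell+16\log_2D/h'\rceil$. We can sample $Y\in\mathbb Z^{h'\times h}$, with at most $g$ nonzeros of $O(\log Q)$ bits per row, such that with high probability*

$$\|Y\chi\|_{\mathbb T}\ge Q^{-2g-2}/3\quad\text{for all nonzero }\chi\in\Gamma'.$$

*Proof.* Each row picks $g$ positions independently and uniformly. For a set $S$ of positions, let $N(S)$ be the set of rows meeting it. If $|S|\le h'/\nu$, then $\mathbb E|N(S)|\ge\nu|S|/2$. By Chernoff and union bounds, with high probability

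$$|N(S)|\ge\nu|S|/4\ \text{ if }|S|\le h'/\nu,\qquad |N(S)|\ge h'/8\ \text{ otherwise.}$$

Fix such positions and fill them with independent uniform integers in $[0,Qhg)$.

Put $\eta=Q^{-2g-2}$, and say that $\chi$ *escapes* if $\|Y\chi\|_{\mathbb T}<\eta/3$. Coordinate $i$ is *wild* if $\|k\chi_i\|_{\mathbb T}>\eta$ for all $1\le k\le Q$. Otherwise it is *tame*, and $\chi_i$ is within $\eta$ of a reduced fraction with denominator $k_i\le Q$. Let $W$ be the set of wild coordinates. Let $o_j\le Q^g$ be the least common multiple of the $k_i$ met by row $j$.

*One element.* We claim

$$\Pr[\chi\text{ escapes}]\le e\cdot\min\Big(Q^{-|N(W)|},\ \prod_jo_j^{-1}\Big).$$

For either bound, enlarge each coefficient range to a multiple of $Q$ or of $k_i$, respectively. This costs a total factor of at most $e$.

For the first bound, vary one coefficient of a wild coordinate. Among $Q$ consecutive values, at most one brings its row within $\eta/3$ of an integer.

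For the second, let each tame coefficient of row $j$ run through $k_i$ consecutive values. Up to a fixed shift and an error of $gQ\eta$, the row is then uniform on the multiples of $1/o_j$. At most one of these multiples permits escape. The rows are independent, which proves the claim.

*Union bound.* Elements with $|W|>h'/\nu$ contribute at most $eDQ^{-h'/8}\le e/D$ in total. Consider the others.

For a prime power $\pi=p^a$, let $S_\pi$ be the set of tame $i$ with $\pi\mid k_i$. Call $\pi$ popular if $|S_\pi|>h'/\nu$. Let $K$ be the least common multiple of the popular prime powers, and put $k_i'=k_i/\gcd(k_i,K)$. Since $\sum_\pi|S_\pi|\log p\le h\log Q$, we have $K\le Q^g$. Expansion gives

$$\prod_jo_j=\prod_\pi p^{|N(S_\pi)|}\ge K^{h'/8}\prod_i(k_i')^{\nu/4}.$$

Fix the type $(K,W,(k_i'))$. Each tame coordinate of $K\chi$ is within $K\eta<2^{-\ell}/2$ of a multiple of $1/k_i'$. By separation, there are at most $(2Q)^{|W|}\prod_ik_i'$ possibilities for $K\chi$. Each has at most $K^{r_0}$ preimages in $\Gamma'$.

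The type with $K=1$, $W=\emptyset$ and all $k_i'=1$ contains only zero. Taking the geometric mean of the two probability bounds, the remaining types contribute at most

$$e\Big[\sum_{K\ge1}K^{r_0-h'/16}\Big(\sum_{k\ge1}k^{1-\nu/8}+2Q^{1-\nu/8}\Big)^h-1\Big]=d^{-\Omega(C)}.\qquad∎$$

The group $\Gamma$ is $O(B)$-separated, because $M$ maps a representative of a nonzero class to a nonzero integer vector. Apply the lemma $O(\sqrt{\log d})$ times, with ratios $h/h'\le2^{\sqrt{\log d}}$, until the dimension is $m=100r_0$. Each application replaces $h\ell$ by $O(\nu(h\ell+2^{\sqrt{\log d}}\log D))$, so this product stays below $d^{1+o(1)}B$.

Let $V^\top\in\mathbb Z^{m\times d}$ be the product of the sampled matrices. For some $\ell=d^{1/2+o(1)}B$, we have $\|V\|\le2^\ell$ and

$$r\in\mathbb Z^d,\quad\|V^\top M^{-1}r\|_{\mathbb T}<2^{-\ell}\quad\Longrightarrow\quad M^{-1}r\in\mathbb Z^d.\tag{2}$$

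In factored form, $V$ and $V^\top$ apply to $O(\ell)$-bit vectors in $\tilde O(d\ell)$ bit operations.

### 3.3 Overall accounting

The correction to the right hand side comes from a closest vector query. Appendix A proves the bound we need.

**Lemma 3.3.** *Let $\mathcal L\subset\mathbb Z^h$ be given by an upper triangular basis with entries at most $2^\beta$, where $h\le\beta\le h^{O(1)}$. After $h^{3+o(1)}\beta$ bit operations, any target $t$ with $O(\beta)$ bits can be mapped in $h^{2+o(1)}\beta$ bit operations to a lattice point within distance $2^{h^{1+o(1)}}(\mathrm{dist}(t,\mathcal L)+1)$.*

*Proof of Theorem 3.* Enlarge $\ell$ so that $P^{10}$, $\|v\|$ and the approximation factor of Lemma 3.3 in dimension $2m$ are all at most $2^{\ell/2}$. Put $q=2^{10\ell}$. Compute $Z=V^\top M^{-1}V\bmod q$, and preprocess the lattice

$$\mathcal L=\{(t,2^{5\ell}w):\ t,w\in\mathbb Z^m,\ t\equiv Zw\pmod q\}.$$

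By (1), this costs $\tilde O(mN\ell)+m^{3+o(1)}\ell=d^{1+o(1)}NB$.

Given $v$, compute $t_0=V^\top M^{-1}2^{5\ell}v\bmod q$ and find a lattice point $(t,2^{5\ell}w)$ close to $(t_0,0)$. Put $r=2^{5\ell}v-Vw$. Return $2^{-5\ell}$ times the residue of $M^{-1}r$ modulo $q$ that is smallest in absolute value. This costs $d^{1/2+o(1)}NB$.

*A close point exists.* The lattice $\Lambda=\{w\in\mathbb Z^m:Vw\in M\mathbb Z^d\}$ has dual $\mathbb Z^m+V^\top M^{-1}\mathbb Z^d$. By (2), the dual contains $\mathbb Z^m$ with index $\det M$ and has no nonzero vector shorter than $2^{-\ell}$.

Thus $V\mathbb Z^m$ meets every class modulo $M\mathbb Z^d$. By Imported result 2.1, we can write $2^{5\ell}v=Mz_0+Vw_0$ with integral $z_0,w_0$ and $\|w_0\|\le m2^\ell$. The lattice point $(t_0-V^\top z_0,2^{5\ell}w_0)$ is within $2^{7\ell}$ of the target. Hence the computed point has $\|w\|\le2^{3\ell}$ and $\|t_0-t\|\le2^{8\ell}$.

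*The computed point works.* Choose integer vectors with $Mz=r+qr'$. Then $V^\top z\equiv t_0-t\pmod q$, so

$$V^\top M^{-1}r'\equiv(t_0-t-V^\top M^{-1}r)/q\pmod1.$$

The right side has norm below $2^{-\ell}$. By (2), $M^{-1}r'$ is integral, and so is $M^{-1}r=z-qM^{-1}r'$. The latter has norm below $q/2$, so its residue recovers it exactly. The output differs from $M^{-1}v$ by $2^{-5\ell}\|M^{-1}Vw\|\le2^{-\ell}$. ∎

Condition (2) does not involve $v$. The queries may therefore depend on earlier answers.

## 4 Doubling Weights and Energy

Let $H\in\mathbb R^{n'\times m}$ have rows $h_i$ with $\|h_i\|\le1$. Let $\varphi_i:\mathbb R\to\mathbb R_{\ge0}$ be convex, and put $v_i=\max(\varphi_i(1),\varphi_i(-1))$. The matrix is accessed only through products, and the functions only through their values. Both are needed to inverse polynomial accuracy.

**Lemma 4.1.** *Suppose $\sum_iv_i\le R$ and $m\le R$. Let $n',R,W\le n^{O(1)}$, and let $\epsilon<1$ satisfy $1/\epsilon=\tilde O(1)$. With high probability we can compute $\bar\sigma\in\mathbb R^m$ and affine functions $\hat\ell_i$, with $\hat\ell_i\le\varphi_i$ on $[-W,W]$, such that*

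$$\sum_i\varphi_i(h_i^\top\bar\sigma)\le\sum_i\hat\ell_i(h_i^\top\sigma)+\epsilon(R+\|\sigma\|_1)\quad\text{for all }\sigma.$$

*This takes $\tilde O(\sqrt R)$ products with $H$ and $H^\top$, and $\tilde O(n'\sqrt R+R^2)$ function evaluations and operations on $O(\log n)$-bit numbers.*

We first argue in exact arithmetic and treat rounding in Section 4.5.

### 4.1 The step

Let $\Lambda=\Theta(\log n)$ be sufficiently large, and set

$$k=\lceil\sqrt R\rceil,\qquad\epsilon_0=\epsilon/4,\qquad\delta=\epsilon_0/(2\Lambda),\qquad T=10\Lambda k/\epsilon_0.$$

| Symbol | Meaning | Initial value |
|---|---|---|
| $\rho_i$, $\tau_j$ | weights of row $i$ and column $j$ | $(v_i+1/n')/k$ and $1$ |
| $p_i$, $q_j$ | residuals accumulated since the last restart | $0$ |
| $\beta_i$ | size of the past movements of row $i$ | $k$ |

Repeat Figure 1 until the step sizes $\theta$ sum to $T$, shortening the last step if necessary.

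> 1. Find $(\tilde\sigma,u)$ minimizing
> $$\sum_i\Big(\varphi_i(u_i)+\frac{\rho_i}2(p_i+h_i^\top\tilde\sigma-u_i)^2\Big)+\sum_j\frac{(\tilde\sigma_j-\tau_jq_j)^2}{2\tau_j}.$$
> Put $r=H\tilde\sigma-u$, $x=\rho(p+r)$ and $w=-H^\top x$.
> 2. Take the largest $\theta\le1$ such that $\theta|w_j|\le k$ for all $j$ and $\theta|h_i^\top\tilde\sigma|\le\delta\beta_i$ for all $i$.
> 3. Put $z=\theta\tilde\sigma$. Add $\theta r$ to $p$, $\theta w$ to $q$, and $(h_i^\top z)^2$ to each $\beta_i^2$.
> 4. Restart row $i$ if $|p_i|>k$, or if the sum of $(\theta r_i)^2$ since its last restart exceeds $k^2$. This sets $p_i=0$ and doubles $\rho_i$.
> 5. Restart column $j$ if $|q_j|>k$. This sets $q_j=0$ and doubles $\tau_j$.
>
> **Figure 1.** One step against a fixed matrix.

The optimality conditions of line 1 are

$$x_i\in\partial\varphi_i(u_i),\qquad\tilde\sigma=\tau(q+w).\tag{3}$$

Sums over $t$ below run over the steps, and we suppress that index. Put $D=\sum_i\rho_ir_i^2+\sum_j\tau_jw_j^2$.

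**Lemma 4.2.** *At all times, $\sum_t\theta x^\top u\le0$ and $\sum_t\theta D\le2RT$. The total increase of all weights is at most $2T$.*

*Proof.* Define the energy $\mathcal E=\frac12\sum_i\rho_ip_i^2+\frac12\sum_j\tau_jq_j^2$. Since $x^\top r+\tilde\sigma^\top w=-x^\top u$, line 3 changes it by

$$-\theta x^\top u-\theta D+\tfrac12\theta^2D\le-\theta x^\top u-\tfrac12\theta D.$$

By (3), $-x^\top u\le\sum_i(\varphi_i(0)-\varphi_i(u_i))\le R$. If $\mathcal E'$ is the total energy removed by restarts, then

$$\mathcal E+\mathcal E'+\tfrac12\sum_t\theta D\le-\sum_t\theta x^\top u\le RT.$$

A restart that doubles a weight $\omega$ accounts for at least $\omega k^2/2$ of the left side, and these charges are disjoint. ∎

In particular, the restarts divide the history of any row or column into at most $\Lambda$ intervals.

### 4.2 The output

Return

$$\bar\sigma=\frac{\sum_tz}{(1+2\epsilon_0)T},\qquad\hat\ell_i(\xi)=\frac1T\sum_t\theta\big(\varphi_i(u_i)+x_i(\xi-u_i)\big).$$

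By (3), $\hat\ell_i\le\varphi_i$.

**Lemma 4.3.** *The output satisfies the inequality of Lemma 4.1 with error $3\epsilon_0R+\epsilon_0\|\sigma\|_1$.*

*Proof.* Fix $i$. Let $\beta_i$ have its final value, and put $U_i=\sum_t\theta|u_i|$.

The map sending $p_i+h_i^\top\tilde\sigma$ to $p_i+r_i$ is the identity minus a proximal map, so it is $1$-Lipschitz. Its value at zero has magnitude at most $v_i/\rho_i\le k$, because subgradients of $\varphi_i$ at zero have magnitude at most $v_i$. Therefore $|\theta r_i|\le\delta\beta_i+3k$.

Within one interval, the numbers $\theta r_i$ before the last have sum and Euclidean norm at most $k$ in magnitude. Including the last, both are at most $4k+\delta\beta_i$. Since $h_i^\top z=\theta u_i+\theta r_i$,

$$\beta_i\le k+U_i+\sqrt\Lambda(4k+\delta\beta_i),\qquad\text{so}\qquad\beta_i\le2U_i+10\sqrt\Lambda\,k.$$

It follows that $|\sum_t\theta r_i|\le\Lambda(4k+\delta\beta_i)\le\epsilon_0U_i+9\Lambda k$. We can thus write

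$$h_i^\top\sum_tz=\sum_t\theta(1+\alpha\operatorname{sgn}u_i)u_i+\xi,\qquad|\alpha|\le\epsilon_0,\quad|\xi|\le0.9\,\epsilon_0T.\tag{4}$$

This expresses $h_i^\top\bar\sigma$ as a convex combination of the $u_i$, with weights at most $\theta/T$, and one point of $[-1,1]$, with weight at most $3\epsilon_0$. As $\varphi_i\ge0$,

$$\varphi_i(h_i^\top\bar\sigma)\le\frac1T\sum_t\theta\varphi_i(u_i)+3\epsilon_0v_i.$$

For a column, the sum of $\theta w_j$ over one interval is at most $2k$ in magnitude. So $\|\sum_t\theta w\|_\infty\le2\Lambda k\le\epsilon_0T/5$. With Lemma 4.2, this gives

$$\sum_i\hat\ell_i(h_i^\top\sigma)=\frac1T\sum_t\theta\Big(\sum_i\varphi_i(u_i)-x^\top u-w^\top\sigma\Big)\ge\frac1T\sum_t\theta\sum_i\varphi_i(u_i)-\epsilon_0\|\sigma\|_1.\qquad∎$$

### 4.3 The number of steps

Although any of the $n'$ rows may shorten a step, few steps are shortened.

**Lemma 4.4.** *There are $\tilde O(k)$ steps.*

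*Proof.* Consider the first $N$ steps, not including the final one. At most $T$ have $\theta=1$. A step limited by a column has $\theta D\ge k^2$, so there are at most $2T$ of those. Let $N'$ count the steps limited by a row.

Let $\Sigma=k^2I+\sum zz^\top$, summed over earlier steps. Then $\|h_i\|_\Sigma\le\beta_i$. If row $i$ limits the step, then $\delta\beta_i=|h_i^\top z|\le\beta_i\|z\|_{\Sigma^{-1}}$. Such a step multiplies $\det\Sigma$ by at least $1+\delta^2$. After $N$ steps,

$$\log\det(\Sigma/k^2)\ge\delta^2N'/2.$$

For an upper bound, let $S=\{j:\tau_j>1\}$, so that $|S|\le2T$. Split the steps into blocks of length $b$. Let $E$ be spanned by the $e_j$ with $j\in S$ and the values of $q$ at the starts of blocks.

Outside $S$ there are no restarts, and $z=\theta(q+w)$. The distance from $z$ to $E$ is therefore at most the sum of $\theta\|w\|$ over its block. By Cauchy–Schwarz and Lemma 4.2,

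$$\sum_t\mathrm{dist}(z,E)^2\le2b^2RT.$$

Also $\sum_t\|z\|^2\le n^{O(1)}$, by (3) and Lemma 4.2. Fischer's inequality for $E\oplus E^\perp$ now yields

$$\log\det(\Sigma/k^2)\le(2T+1+N/b)\,O(\log n)+2b^2T.$$

Take $b$ to be a large multiple of $\delta^{-2}\log n$. Then $N\le3T+N'\le N/2+\tilde O(T)$. ∎

### 4.4 Direction finding

Eliminating $u$ from line 1 leaves the function

$$P(\sigma)=\tfrac12\|\sigma-\tau q\|_{1/\tau}^2+\sum_i\phi_i(h_i^\top\sigma),$$

where $\phi_i$ is convex with $\rho_i$-Lipschitz derivative. Lemma 4.2 gives $\sum_i\rho_i=\tilde O(k)$ and $\max_j\tau_j=\tilde O(k)$.

**Lemma 4.5.** *With high probability, all these functions can be minimized to inverse polynomial accuracy within the cost stated in Lemma 4.1.*

*Proof.* Across all steps, keep a matrix $O$ with orthonormal columns, initially empty. Let $K$ consist of these columns and the vectors $\sqrt{\tau_j}e_j$ with $\tau_j>1$. Store $HK$, using one product for each new column. Starting from $\sigma=0$, alternate two moves.

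*Subspace move.* Replace $\sigma$ by $\sigma+K\zeta$, where $\zeta$ minimizes

$$\Theta(\zeta)=P(\sigma+K\zeta)-\tfrac12\|K\zeta\|_{1/\tau}^2+2\|\zeta\|^2.$$

Since $\|K\zeta\|_{1/\tau}^2\le2\|\zeta\|^2$, this lowers $P$ by at least $\|\zeta\|^2$. The new gradient $\gamma$ satisfies $\|K^\top\gamma\|\le4\|\zeta\|$. For $\gamma'=(I-OO^\top)\gamma$, strong convexity gives

$$2(P(\sigma)-\min P)\le\|\gamma\|_\tau^2\le16\|\zeta\|^2+\|\gamma'\|^2.$$

*Gradient move.* If $\|H\gamma'\|_\rho\le\|\gamma'\|$, subtract $\gamma'/2$ from $\sigma$. This lowers $P$ by at least $\|\gamma'\|^2/4$, so the two moves multiply the error by at most $8/9$. Otherwise, append $\gamma'/\|\gamma'\|$ to $O$.

The weights never decrease, so each column $o$ of $O$ keeps $\|Ho\|_\rho^2>1$. By orthonormality, these quantities sum to at most $\sum_i\rho_i$. Hence only $\tilde O(k)$ columns are ever appended, and there are $\tilde O(k)$ moves in total.

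Imported result 2.3 applies to $\Theta$ with $L=(1+\max_j\tau_j)\sum_i\rho_i=\tilde O(k^2)$. A subspace move thus takes $O(\log n)$ full gradients and $\tilde O(k^2)$ stochastic steps of cost $\tilde O(k)$ each. A full gradient costs two products and $\tilde O(n'+mk)$ operations. Summing over the moves gives $\tilde O(n'k+k^4)$. ∎

### 4.5 Arithmetic under roundoffs

The iterates, weights and reciprocal weights are bounded by $n^{O(1)}$. Keep $O(\log n)$ bits, and let $\eta$ be a sufficiently small inverse polynomial.

Each scalar minimization over $u_i$ is done by ternary search on a fine grid, with $O(\log n)$ evaluations. The grid contains a near minimizer even if $\varphi_i$ is steep. Indeed, rounding toward zero is safe by convexity and $\varphi_i(\pm1)\le R$. Strong convexity then converts accuracy in value into accuracy in $u_i$ and $x_i$.

A step of Prox-SVRG is nonexpansive in its iterate, so rounding errors within a stage only add. We skip a gradient move when $\|\gamma'\|\le\eta$. Before appending a column we project it a second time, which prevents the loss of orthogonality from compounding.

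Thus the identities of Figure 1 and (3) hold to within $n^{O(1)}\eta$, as do the subgradient inequalities on $[-W,W]$. The proofs add up $\tilde O(k)$ such errors. The error in $H\tilde\sigma=u+r$ fits in the unused tenth of the bound on $\xi$ in (4). Finally, we lower each $\hat\ell_i$ by $n^{O(1)}\eta$. All losses fit within the slack between Lemmas 4.3 and 4.1, which proves Lemma 4.1.

## 5 Effect of One Phase

Assume the hypotheses of Theorem 2. A *state* consists of a point $y$, margins $s_i>0$, affine functions $\ell_i$, and a matrix $X$ of full column rank. Write

$$G=X^\top X,\qquad\bar f_i=\max(f_i,\ell_i),\qquad\lambda(y')=g^\top y'+\sum_i\ell_i(a_i^\top y').$$

Let $R=Cd\log^4n$ for a large constant $C$.

**Definition 5.1.** A state is *$\Delta$-centered* if:

1. $g^\top y+\sum_i\bar f_i[a_i^\top y;2s_i]\le F^*+\Delta$;
2. $\ell_i(a_i^\top y^*)\le f_i(a_i^\top y^*)$ for all $i$, and $\lambda(y),\lambda(y^*)\ge F^*-\Delta$;
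3. $\|a_i\|_{G^{-1}}\le s_i$ for all $i$;
4. $X$ has at most $R$ rows, and $\|X(y^*-y)\|_1\le R$.

Item 1 implies $F(y),\lambda(y)\le F^*+\Delta$. Throughout this section, $\kappa>0$ is a given number such that $F(y')\le F^*+\Delta$ implies $\kappa\|y'-y^*\|_1\le1$.

**Lemma 5.1.** *From a $\Delta$-centered state we can compute a $\Delta/2$-centered one with high probability. This takes $O(\log n)$ calls to Lemma 4.1, whose products each need one solve in $G$ and one pass over $A$ and $X$. It also takes $\tilde O(1)$ further passes and solves in sampled matrices.*

### 5.1 Change of variables

For $1\le i\le n$, define

$$y(\sigma)=y+G^{-1}X^\top\sigma,\qquad h_i=XG^{-1}a_i/s_i,\qquad\psi_i(u)=(\bar f_i-\ell_i)(a_i^\top y+s_iu)/\Delta.$$

Then $\|h_i\|\le1$ and $\psi_i\ge0$. The vector $\sigma^*=X(y^*-y)$ has $y(\sigma^*)=y^*$ and $\|\sigma^*\|_1\le R$. With $m_i=\max_{|u|\le2}\psi_i(u)$, Items 1 and 2 give $\sum_{i\ge1}m_i\le4$.

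The affine part $\lambda$ becomes one more row. If $\|v\|_G\le1$, then $|a_i^\top v|\le s_i$ for all $i$, so $F^*\le F(y+v)\le\lambda(y+v)+4\Delta$. Hence $\|\nabla\lambda\|_{G^{-1}}\le5\Delta$. Put

$$h_0=XG^{-1}\nabla\lambda/(5\Delta),\qquad\psi_0(u)=(5u+2)_+,\qquad m_0=12.$$

Let $\Psi(\sigma)=\sum_{i=0}^n\psi_i(h_i^\top\sigma)$ and $\lambda_0=\lambda(y)-2\Delta$. Then

$$\lambda_0+\Delta\Psi(\sigma)=g^\top y(\sigma)+\sum_{i\ge1}\bar f_i(a_i^\top y(\sigma))+\big(\lambda_0-\lambda(y(\sigma))\big)_+.\tag{5}$$

The right side is at least $F^*$, and by Item 2 it equals $F^*$ at $\sigma^*$. So $\sigma^*$ minimizes $\Psi$. Call the minimum $\Psi^*$.

### 5.2 One round

A round rewards the rows of a set $U$ for having large margins. Set $\gamma=1/128$, $\Omega=400R$, $L=\ln(\Omega/\gamma)$ and $W=3\Omega$.

**Lemma 5.2.** *For nonempty $U\subseteq[n]$, one call to Lemma 4.1 yields $\bar\sigma$, affine functions $\ell_i'$, and a set $U'\subseteq U$ with $|U'|\ge|U|/2$. It also yields numbers $\bar s_i$, in $[\gamma,\Omega]$ on $U'$ and zero elsewhere. They satisfy:*

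1. *$\|\bar\sigma\|_1\le19R$, and $\sum_{i=0}^n\psi_i[h_i^\top\bar\sigma;\bar s_i]\le\Psi^*+20\gamma$.*
2. *$\ell_i'\le\psi_i$ on $[-W,W]$, and $\sum_{i=0}^n\ell_i'(h_i^\top\sigma)\ge\Psi^*-37\gamma$ whenever $\|\sigma\|_1\le19R$.*
3. *If $\|\sigma\|_1\le19R$ and $\Psi(\sigma)\le\Psi^*+20\gamma$, then $\sum_{i\in U'}|h_i^\top(\sigma-\sigma^*)|/\bar s_i=O(L|U|)$.*

*Proof.* Put $\mu=\gamma/(L|U|)$. Let $\varphi_i=\psi_i$ outside $U$. On $U$, use the convex function

$$\varphi_i(u)=\min_{\gamma\le s\le\Omega}\big(\psi_i[u;s]+\mu\ln(\Omega/s)\big),$$

evaluated by ternary search. Always $\varphi_i\ge\psi_i$. Taking $s=\gamma$ and using convexity gives

$$\varphi_i((1-\gamma)u)\le\psi_i(u)+o_i,\qquad o_i=\gamma m_i+\mu L\mathbf 1_{i\in U},\qquad\sum_io_i\le17\gamma.\tag{6}$$

Add the unit vectors as rows, each with loss $\gamma|u|/R$. The numbers $v_i$ then sum to at most $17$. Apply Lemma 4.1 to the losses scaled by $R/17$, with $17\epsilon=\epsilon':=\gamma/(100L)$. Write $\bar u_i=h_i^\top\bar\sigma$. For $\|\sigma\|_1\le W$, we get

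$$\sum_{i=0}^n\varphi_i(\bar u_i)+\frac\gamma R\|\bar\sigma\|_1\le\sum_{i=0}^n\hat\ell_i(h_i^\top\sigma)+\frac{\gamma+\epsilon'}R\|\sigma\|_1+\epsilon'.\tag{7}$$

At $\sigma=(1-\gamma)\sigma^*$, the right side is at most $\Psi^*+19\gamma$. Since $\sum_i\varphi_i(\bar u_i)\ge\Psi^*$, this gives $\|\bar\sigma\|_1\le19R$.

At $\sigma=\bar\sigma$, (7) now gives $\sum_i(\varphi_i-\hat\ell_i)(\bar u_i)\le20\epsilon'=\mu|U|/5$. For $i\in U$, compute a near minimizer $\bar s_i$ in the definition of $\varphi_i(\bar u_i)$. By Markov's inequality, at least half of $U$ satisfies

$$\psi_i[\bar u_i;\bar s_i]+\mu\ln(\Omega/\bar s_i)\le\hat\ell_i(\bar u_i)+\mu.\tag{8}$$

Let $U'$ be a set of at least $|U|/2$ such rows, and reset the other $\bar s_i$ to zero. Item 1 follows.

For $\|\sigma\|_1\le19R$, (7) also gives

$$\sum_i\hat\ell_i((1-\gamma)h_i^\top\sigma)\ge\Psi^*-20\gamma.\tag{9}$$

By (6), the functions $\ell_i'(u)=\hat\ell_i((1-\gamma)u)-o_i$ satisfy Item 2.

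For Item 3, rows with $\bar s_i>\Omega/8$ contribute at most one each. Fix any other $i\in U'$, drop the index, and put $\chi=\psi-\hat\ell$. For $a<b$ in $[-W,W]$ with $(b-a)/2\in[\gamma,\Omega]$, the bound $\hat\ell\le\varphi$ at the midpoint implies

$$\chi(a)+\chi(b)\ge-2\mu\ln\frac{2\Omega}{b-a}.$$

Let $b_0=\bar u+\bar s$ and $b_1=\bar u+15\bar s$. Apply this to the pair $(\bar u-\bar s,b_1)$ and compare with (8). Since $\ln8>2$, we obtain $\chi(b_1)-\chi(b_0)\ge2\mu$. The pair $(b_0,b_1)$ then gives $\chi(b_1)\ge-\mu L$.

By convexity, $\chi$ has slope at least $\mu/(7\bar s)$ beyond $b_1$. The left side is symmetric. So on $[-W,W]$,

$$|u-\bar u|/\bar s\le15+7L+7(\varphi-\hat\ell)(u)/\mu.$$

Sum this at $u=(1-\gamma)h_i^\top\sigma$, and again with $\sigma^*$ in place of $\sigma$. In each case, (6) and (9) bound the sum of the nonnegative terms $\varphi_i-\hat\ell_i$ by $57\gamma$. The triangle inequality proves Item 3. ∎

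### 5.3 Sampling the next matrix

Let vectors $b_i\in\mathbb R^d$ be given for $i\in U$. A *sample* of $U$ is a matrix $Y$ consisting of $100d$ of them, drawn independently and uniformly, followed by $\kappa I$. It *covers* $i$ if $\|b_i\|_{(Y^\top Y)^{-1}}\le2$.

**Lemma 5.3.** *Using $O(\log n)$ samples, with $O(\log n)$ solves and passes for each, we can find with high probability a set $\mathrm{Filter}(U)\subseteq U$ of size at least $0.9|U|$. Each member $i$ is covered by a fresh sample with probability at least $1/3$, and satisfies*

$$|b_i^\top v|\le\frac{800d}{|U|}\sum_{j\in U}|b_j^\top v|+2\kappa\|v\|_1\quad\text{for all }v.$$

*Proof.* Append one more random row to a sample. By exchangeability, its expected leverage score is below $1/100$. If its norm in $(Y^\top Y)^{-1}$ exceeds one, its score exceeds $1/2$. So for at least $0.9|U|$ indices, this norm is at most one with probability at least $4/5$.

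For each sample, estimate all norms $\|Y(Y^\top Y)^{-1}b_i\|$ within a factor $1.2$ by a random projection. Keep $i$ if most of its estimates are at most $1.5$. Chernoff bounds give the size and covering claims.

Now fix $v$. With probability at least $3/4$, the sum of $|b_j^\top v|$ over the drawn rows is at most four times its mean. Some such sample covers $i$, and for that sample $|b_i^\top v|\le2\|Yv\|_1$. ∎

### 5.4 Progress

*Proof of Lemma 5.1.* Start with $U=[n]$. In each round, apply Lemma 5.2. For $i\in U'$, let $t_i$ be the largest power of two not exceeding $s_i\bar s_i$, and put $b_i=a_i/t_i$. Compute $U''=\mathrm{Filter}(U')$, and retire $\mathrm{Filter}(U'')$ from $U$. At least $0.4|U|$ rows retire, so $U$ is empty after $J=O(\log n)$ rounds.

Define the new state as follows.

- Let $\sigma^+$ be the average of the $J$ vectors $\bar\sigma$, and put $y^+=y(\sigma^+)$.
- Put $s_i^+=t_i/(2J)$, using the round in which $i$ retired.
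- Put $\ell_i^+(\xi)=\ell_i(\xi)+\Delta\ell_i'((\xi-a_i^\top y)/s_i)$, using the first round.
- Draw $O(\log n)$ fresh samples of each round's $U''$. Let $X^+$ be $4J$ times the matrix formed by all drawn rows and one copy of $\kappa I$.

We check Definition 5.1 at level $\Delta/2$.

*Item 1.* Average Item 1 of Lemma 5.2 over the rounds. By joint convexity, $\Psi(\sigma^+)\le\Psi^*+20\gamma$. In the original variables, as in (5), the average also gives

$$g^\top y^++\sum_i\bar f_i[a_i^\top y^+;2s_i^+]+(\lambda_0-\lambda(y^+))_+\le F^*+20\gamma\Delta.\tag{10}$$

All arguments here correspond to points of $[-W,W]$, where $\ell_i^+\le\bar f_i$. We may therefore replace $\bar f_i$ by $\max(f_i,\ell_i^+)$.

*Item 2.* At $y^*$ we have $\ell_i^+\le\bar f_i=f_i$. For $\|\sigma\|_1\le19R$, Item 2 of Lemma 5.2 and $\ell_0'\le\psi_0$ give

$$\lambda^+(y(\sigma))\ge F^*-37\gamma\Delta-(\lambda_0-\lambda(y(\sigma)))_+.$$

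The last term vanishes at $y^*$, and by (10) it is at most $20\gamma\Delta$ at $y^+$. Finally, $57\gamma<1/2$.

*Item 3.* With high probability, each row is covered by a fresh sample from the round in which it retired. Its norm in $(G^+)^{-1}$ is then at most $2t_i/(4J)=s_i^+$.

*Item 4.* The vector $v=y^*-y^+$ is fixed before the fresh samples are drawn, and $\kappa\|v\|_1\le1$. In each round, Item 3 of Lemma 5.2 shows that $|b_i^\top v|$ has mean $O(L)$ on $U'$, and hence on $U''$. By Lemma 5.3, its maximum on $U''$ is $O(dL)$.

A Chernoff bound makes the sum over that round's $O(d\log n)$ draws $O(dL\log n)$ with high probability. Thus $\|X^+v\|_1=O(J^2dL\log n)\le R$. The number of rows is $O(d\log^2n)\le R$. ∎

## 6 Initialization and Overall Guarantees

### 6.1 Initialization and bit lengths

*Proof of Theorem 2.* The hypotheses give $\|y^*\|_1\le2^{4B}$. The state

$$y=0,\qquad s_i=2^{6B},\qquad\ell_i=0,\qquad X=2^{-4B}I$$

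is therefore $\Delta_0$-centered for some $\Delta_0=2^{O(B)}$. The lower bound on $F$ supplies one power of two $\kappa=2^{-O(B)}$ that is valid for all $\Delta\le\Delta_0$. After $O(B)$ applications of Lemma 5.1, we have $F(y)\le F^*+2^{-B}$.

A phase changes each margin by a factor between $\gamma/(4J)$ and $\Omega$. Hence margins, their reciprocals, and the coefficients of the $\ell_i$ have magnitude $2^{\tilde O(B)}$. The sampled matrices are exact $\tilde O(B)$-bit matrices, and their Gram matrices are at least $2^{-O(B)}I$.

Solves and function evaluations to $\tilde O(B)$ bits therefore provide the accuracy needed in Section 4. We round $y^+$ and $\ell_i^+$ at that precision, slightly lowering the constant terms of the latter. The gap between $57\gamma$ and $1/2$ absorbs the rounding, and Item 4 holds with room to spare.

Since $R=\tilde O(d)$, a phase uses $\tilde O(1)$ matrices and $\tilde O(\sqrt d)$ solves. It also uses $\tilde O(\sqrt d\,\mathrm{nnz}(A)+d^2)$ other operations, each of cost $\tilde O(B)$. Summing and taking a union bound over the phases proves the theorem. ∎

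### 6.2 Proof of the main theorem

*Proof of Theorem 1.* Put $\tau=2^{-5B}$ and $\eta=2^{-2B-1}$. Consider the smoothed dual

$$F(y)=-b^\top y+\sum_{i=1}^n\max_{l_i\le x_i\le u_i}\Big((a_i^\top y-c_i)x_i-\frac\tau2x_i^2\Big)+\sum_{j=1}^d\max_{|z_j|\le\eta}\Big(y_jz_j-\frac\tau2z_j^2\Big).$$

Its rows are those of $A$ and the $d$ unit vectors. Each summand is convex, piecewise quadratic and $2^{O(B)}$-Lipschitz. We make it nonnegative by subtracting the affine function obtained at $x_i=l_i$, or at $z_j=0$, and moving that function into the linear term.

Substituting a primal optimum $x^{\mathrm{opt}}$ into the maxima gives

$$F(y)\ge-\mathrm{opt}-\frac\tau2\|x^{\mathrm{opt}}\|^2+\Big(\eta\|y\|_1-\frac\tau2d\eta^2\Big)_+.\tag{11}$$

So Theorem 2 applies with $O(B)$ in place of $B$. For any constant $C$, it finds $y$ with $F(y)\le F^*+2^{-CB}$. By (11), $\|y\|\le2^{O(B)}$ independently of $C$.

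Let $x$ and $z$ attain the maxima at $y$. They are computed exactly by scaling and clipping, and

$$\nabla F(y)=A^\top x+z-b.$$

This gradient is $2^{O(B)}$-Lipschitz. For large $C$ we therefore have $\|\nabla F(y)\|\max(1,\|y\|)\le2^{-B-1}$. It follows that

$$\|A^\top x-b\|\le2^{-B-1}+\sqrt d\,\eta\le2^{-B}.$$

By the definition of $F$ and by (11),

$$c^\top x\le y^\top\nabla F(y)-F(y)\le\mathrm{opt}+2^{-B-1}+\frac\tau2\|x^{\mathrm{opt}}\|^2\le\mathrm{opt}+2^{-B}.$$

Each matrix in Theorem 2 has $\tilde O(\mathrm{nnz}_d(A))$ nonzeros of $\tilde O(B)$ bits. We serve its solves with Theorem 3. The $\tilde O(B)$ preprocessings cost $d^{1+o(1)}\mathrm{nnz}_d(A)B^2$ in total, and so do the $\tilde O(d^{1/2}B)$ solves. Since $\mathrm{nnz}_d(A)\ge d$, this also absorbs the term $d^2B^2$. ∎

## References

- [Ach03] D. Achlioptas. Database-friendly random projections. *JCSS*, 2003.
- [APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
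- [Bab86] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
- [Ban93] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Ann.*, 1993.
- [BC] Bit Complexity of LS'15 under Fixed Point. Manuscript.
- [BLL+21] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. arXiv:2101.05719.
- [Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- [CLM+15] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- [CLS21] M. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *JACM*, 2021.
- [Dix82] J. Dixon. Exact solution of linear equations using $p$-adic expansions. *Numer. Math.*, 1982.
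- [EGG+06] W. Eberly, M. Giesbrecht, P. Giorgi, A. Storjohann, G. Villard. Solving sparse rational linear systems. *ISSAC*, 2006.
- [GPV23] M. Ghadiri, R. Peng, S. Vempala. The bit complexity of efficient continuous optimization. arXiv:2304.02124.
- [HPS11] G. Hanrot, X. Pujol, D. Stehlé. Analyzing blockwise lattice algorithms using dynamical systems. *CRYPTO*, 2011.
- [JKZ26] S. Jiang, R. Kyng, G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.
- [KEF21] P. Kirchner, T. Espitau, P.-A. Fouque. Towards faster polynomial-time lattice reduction. *CRYPTO*, 2021.
- [Kel26] J. Kelner. Solving linear systems in $\tilde O(mn\log(\kappa/\epsilon))$ bit operations. arXiv:2609.38101.
- [KOS25] I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.
- [LS15] Y. T. Lee, A. Sidford. Efficient inverse maintenance and faster algorithms for linear programming. arXiv:1503.01752.
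- [NS16] A. Neumaier, D. Stehlé. Faster LLL-type reduction of lattice bases. *ISSAC*, 2016.
- [Ope26] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.
- [Roc76] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, 1976.
- [Sch91] A. Schönhage. Fast reduction and composition of binary quadratic forms. *ISSAC*, 1991.
- [XZ14] L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.

## A Proof of Lemma 3.3

Let $\lambda_i$ be the binary logarithm of the $i$-th Gram–Schmidt length. Initially $0\le\lambda_i\le\beta$. We reduce the basis until these numbers are nearly sorted.

**The recursion.** A call on a window of two consecutive vectors Gauss reduces their projections if an approximate test shows $\lambda_i>\lambda_{i+1}+2$. Suppose their Gram matrix is known spectrally to within one percent. Then the call acts only if $\lambda_i>\lambda_{i+1}+1$. It preserves $\lambda_i+\lambda_{i+1}$, keeps both values between the old ones, and ends with $\lambda_i\le\lambda_{i+1}+3$.

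Put $K=2^{\lceil\sqrt{\log h}\rceil}$. A window of level $a\ge1$ has length $2(K/2)^a$ and consists of $K$ equal blocks. A call on it makes $O(K^2\log h)$ sweeps, each of which recurses on every pair of adjacent blocks.

Let $a_*=O(\sqrt{\log h})$ be the least level with length at least $2h$. Pad the basis to that length with orthogonal vectors of length $2^{\beta+1}$, which never move. Make $O(\log^3h)$ calls on the whole basis.

**Progress.** Put $H_0=8(2K)^{a_*}=h^{1+o(1)}$. For the analysis, fix $\theta\in[0,\beta]$ and $H\ge H_0$. Let $i_0$ be the last index with $\lambda_i\le\theta$, or zero if there is none, and define

$$E(i)=\sum_{j\le\min(i,i_0)}2^{(\lambda_j-\theta)/H}.$$

No call increases $i_0$. By convexity, no call increases any $E(i)$.

Consider a window of level $a$. Suppose that before the call, $E$ equals $\alpha$ just before the window and $\alpha+Z$ at its end. We claim that after the call, $E$ at its midpoint is at most

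$$\alpha+(\tfrac12+\epsilon_a)Z+K^{2a},\qquad\epsilon_a=(2K)^a/H_0.\tag{12}$$

At level zero, if afterwards $i_0\ge i+1$, this follows from $\lambda_i\le\lambda_{i+1}+3$. Otherwise the first vector contributes at most one.

For the inductive step, write $\epsilon=\epsilon_{a-1}$ and $\gamma=K^{2a-2}$. Suppose $E$ at each block boundary $j=0,\dots,K$ is at most

$$u_j=\alpha+Zj/K+c\,j(K-j).$$

This holds initially with $c=Z$. The recursive call centered at $j$ brings the value there down to at most

$$(\tfrac12-\epsilon)u_{j-1}+(\tfrac12+\epsilon)u_{j+1}+\gamma\le u_j-c+\epsilon(2Z/K+2cK)+\gamma.$$

Since $\epsilon K\le1/16$, this is at most $u_j-c/4$ whenever $c\ge8\epsilon Z/K+4\gamma$. Each sweep thus multiplies $c$ by $1-1/K^2$ until it reaches that threshold. Evaluating at $j=K/2$ proves (12).

Because of the padding, $i_0$ lies in the first half. A top level call therefore replaces the total $Z$ by at most $\frac58Z+h^{O(1)}$.

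Let $Y=\max_{i\le i_0}(\lambda_i-\theta)$. If $Y\ge H_0\log^2h$, take $H=Y/\log^2h$. After $O(\log^2h)$ calls, the total is $h^{O(1)}$, so $Y$ has at least halved. Since $\beta\le h^{O(1)}$, we end with $Y\le H_0\log^2h$.

The algorithm does not depend on $\theta$. Taking $\theta$ to be each final $\lambda_j$ gives

$$\lambda_i\le\lambda_j+h^{1+o(1)}\quad\text{for all }i<j\le h.\tag{13}$$

**Precision and cost.** Let $\beta'=\beta+Kh$. Each call receives an approximate Gram matrix of its projected window and accumulates an exact unimodular transformation.

Before each recursive call, and before returning, compute an approximate Cholesky factor of the transformed Gram matrix and size reduce it. Pass to the child the Gram matrix of the appropriate diagonal block.

All Gram–Schmidt lengths stay in $[1,2^{\beta+1}]$. Every size reduced window thus has singular values $2^{\pm O(\beta')}$, and transformations between such bases have $O(\beta')$ bits.

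With $O(\beta')$ bits of precision, Cholesky factorization introduces relative spectral error at most $2^{-\beta'}$. Spectral error is preserved by changes of basis, principal submatrices and Schur complements. It therefore accumulates only across the $a_*$ levels, and stays far below one percent.

In units of $\tilde O(\beta')$ bit operations, a window of length $s$ costs

$$T(s)=O(K^3\log h)\big(T(2s/K)+s^3\big).$$

The base case is Imported result 2.2. The total cost is $h^{3+o(1)}\beta$.

**Queries.** Store the final inverse basis and Cholesky factor to $O(\beta')$ bits. Run the nearest plane algorithm [Bab86], at cost $h^{2+o(1)}\beta$.

If its output differs from a closest point, let $j$ be the last index at which their coefficients differ. Then $\mathrm{dist}(t,\mathcal L)\ge2^{\lambda_j-1}$. Beyond $j$, the two errors have the same Gram–Schmidt components. For $i\le j$, the output's component is at most $2^{\lambda_i-1}$.

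Inequality (13) now gives the approximation factor. Rounding changes the norm by a constant factor and the target by less than one, which the statement allows. ∎
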